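\documentclass[journal,draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\In}{\mathrm{In}}

\begin{document}
\title{The Multicast Gap of Network Codes With Link Errors: A Square-Root Law for Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies multicast with the network codes with link errors (NCLEs) of Kim and No, in which every node must remove up to $\delta$ errors from its own incoming links. The multicast gap of a single-source acyclic network is the smallest unicast capacity of a terminal divided by the multicast capacity. It equals one for $\delta=0$. First, for every fixed $\delta\geq1$ and for vector linear codes over any fixed finite field, the largest gap of a network with at most $m$ unit links is shown to be $m^{1/2-o(1)}$. The proof uses a subspace version of the finite field Kakeya theorem. For nonlinear codes over unrestricted alphabets, the largest gap lies between $m^{0.369}$ and $m^{1/2}$ for large $m$. Next, when the linear unicast capacities are positive integers $K_t$, the worst linear multicast capacity is shown to be exactly $1/(1-\prod_t(1-1/K_t))$. Finally, it follows that the link deletion condition of Kim and No cannot be made sufficient by any refinement that treats the terminals separately, and a lower bound is obtained for the corresponding index codes.
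\end{abstract}

\section{Introduction}

The basic theorem of network coding \cite{ACLY} says that the terminals of a multicast do not compete. If each terminal can receive a message at some rate when it is served alone, then all of them can receive it at that rate together. Linear codes over a large field suffice \cite{LYC}.

This property survives when $z$ links in the whole network may be corrupted, because the capacity with unit links is the minimum cut less $2z$ \cite{YC}. For other adversaries, cut-set bounds need not be tight. This has been shown for unequal link capacities \cite{KHEA}, for corrupted nodes \cite{KTT}, and for errors restricted to a given set of links \cite{BKR}, \cite{HKKR}. A single terminal can already be as hard as multiple unicast \cite{HHLK}. In these models, only the terminals are required to produce correct values.

Kim and No \cite{KN} considered a model in which every node produces correct values. In their network code with link errors (NCLE), the symbols leaving a node must be unaffected by $\delta$ errors on the links entering it. Extending the equivalence of \cite{EEL}, they showed that such a code corresponds to an index code with side information errors (ICSIE) \cite{ICSIE}. They deduced a necessary condition \cite[Theorem 4]{KN}: if an NCLE exists, then a conventional network code exists after any $2\delta$ incoming links are deleted at each node. For multicast over a large field, this is a minimum cut condition on each terminal separately.

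The strongest necessary condition on a single terminal is its true unicast capacity. We ask how far even this condition can be from sufficient. We call the ratio of the smallest unicast capacity to the multicast capacity the multicast gap. For single-source acyclic networks and any fixed $\delta\geq1$, we prove the following.
\begin{enumerate}
\item With $m$ links, the gap is at most $\sqrt m$. For vector linear codes over any fixed finite field, the exponent $1/2$ is optimal. There are networks in which each terminal alone receives $m^{1/2-\epsilon}$ symbols, while the linear multicast capacity is bounded in terms of $\epsilon$ only.
\item For nonlinear codes over unrestricted alphabets, the gap can exceed $m^{0.369}$. The capacities of the networks used are determined exactly.
\item For linear codes and given integer unicast capacities, the worst multicast capacity is determined exactly. For general codes, we determine up to scaling and limits how the capacity can depend on the set of terminals served.
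\end{enumerate}
We know of no earlier published work on this gap for NCLEs. We do not determine the optimal exponent for unrestricted nonlinear codes. Our converses use the requirement that every node corrects its errors, and they make no claim about end-to-end codes.

The first result adapts Dvir's polynomial method for Kakeya sets \cite{Dvir} to families of subspaces. The second rests on an entropy version of the reverse Sauer inequality \cite{BR}, in which the common part of G\'acs and K\"orner \cite{GK} replaces the intersection of sets.

Section \ref{sec:prelim} fixes the model and gives the upper bound on the gap. Section \ref{sec:main} contains the constructions and the main theorems. Section \ref{sec:rel} relates them to link deletion and to index codes, and Section \ref{sec:concl} concludes.

\section{Preliminary}\label{sec:prelim}

This section describes the two coding problems and the rates that can be guaranteed in every network.

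\subsection{Notations}
\begin{enumerate}
\item $Z[n]=\{1,\ldots,n\}$. The symbol $\F$ denotes a finite field, and $\F_r$ is the field with $r$ elements.
\item For maps $X$ and $Y$ with the same domain, $Y$ is a \emph{function of} $X$ if $X(x)=X(x')$ implies $Y(x)=Y(x')$.
\item For a family of maps $(X_e)$ and an index set $B$, we write $X_B$ for the tuple $(X_e)_{e\in B}$.
\item The \emph{row space} of a linear map on $\F^k$ is the span of its coordinate functionals. For linear maps, $Y$ is a function of $X$ exactly when the row space of $Y$ lies in that of $X$.
\end{enumerate}

\subsection{Network Codes With Link Errors}

A network is a finite directed acyclic multigraph with a set $E$ of $m$ links, one source $s$, and a set $T$ of $\tau$ terminals. The source has no incoming links and knows its message without error. Terminals have no outgoing links. Let $\In(e)$ be the set of links entering the tail of a link $e$, and let $\In(t)$ be the set of links entering a terminal $t$.

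Each link $e$ not leaving $s$ has an error resistance $\delta_e\geq0$, and each terminal has an error resistance $\delta_t\geq0$. The network is \emph{$\delta$-uniform} if all these integers equal $\delta$.

\begin{definition}\label{def:ncle}
Let $A\subseteq T$ be nonempty, let $M$ be a finite nonempty message set, and let $\Sigma$ be an alphabet of size $q\geq2$. An NCLE for $A$ consists of:
\begin{enumerate}
\item A function $F_e:M\to\Sigma$ for each link leaving $s$, and a function $F_e:\Sigma^{\In(e)}\to\Sigma$ for each other link. The symbol on $e$ when $x$ is sent without errors is denoted by $X_e(x)$.
\item A function $D_t:\Sigma^{\In(t)}\to M$ for each $t\in A$.
\end{enumerate}
For every $x\in M$ and every $e$ not leaving $s$, we require $F_e(y)=X_e(x)$ whenever $y$ is within Hamming distance $\delta_e$ of $X_{\In(e)}(x)$. For $t\in A$, we require $D_t(y)=x$ whenever $y$ is within distance $\delta_t$ of $X_{\In(t)}(x)$.
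\end{definition}

The rate of the code is $\log_q|M|$. The codes of \cite{KN} are the case $\Sigma=\F_q$, $M=\F_q^k$. A code is \emph{$\F$-linear} if $M=\F^k$, $\Sigma=\F^b$, and all global maps $X_e$ are $\F$-linear. It is scalar if $b=1$. The local functions of a linear code may be nonlinear, as majority voting is.

Let $C(A)$ be the supremum of the rates of NCLEs for $A$, and let $C_\F(A)$ be the supremum over $\F$-linear NCLEs. We write $C(t)$ for $C(\{t\})$ and consider only networks with $C(t)>0$ for all $t$.

The next lemma is the network form of \cite[Theorem 1]{KN}.

\begin{lemma}\label{lem:global}
Maps $X_e:M\to\Sigma$ are the global maps of an NCLE for $A$ if and only if:
\begin{enumerate}
\item For each $e$ not leaving $s$ and each $D\subseteq\In(e)$ with $|D|\leq2\delta_e$, the map $X_e$ is a function of $X_{\In(e)\setminus D}$.
\item For each $t\in A$ and each $D\subseteq\In(t)$ with $|D|\leq2\delta_t$, the map $X_{\In(t)\setminus D}$ is injective.
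\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Two Hamming balls of radius $\delta_e$ meet exactly when their centers differ in at most $2\delta_e$ positions. Hence the values that Definition \ref{def:ncle} prescribes for $F_e$ are consistent exactly when 1) holds. The same argument applies to $D_t$ and 2).
\end{IEEEproof}

In particular, we may shrink the message set, enlarge the alphabet, or run several codes side by side on the product of their alphabets. The standard ideas of repetition and time sharing now give two guarantees.

\begin{proposition}\label{prop:basic}
The following hold in every network.
\begin{enumerate}
\item There is a scalar linear NCLE of rate one for $T$ over every finite field.
\item Let $A,A_1,\ldots,A_J$ be nonempty subsets of $T$. If each terminal of $A$ lies in at least $\rho\geq1$ of the sets $A_j$, then
\begin{equation}\label{eq:ts}
\frac{\rho}{C(A)}\leq\sum_{j=1}^J\frac1{C(A_j)}.
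\end{equation}
The same inequality holds for $C_\F$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
1) For each $t$, take a code for $\{t\}$ with two distinct messages, and let $E_t$ be the set of links on which their symbols differ. Let $E^*=\bigcup_tE_t$. By Lemma \ref{lem:global}, $|\In(e)\cap E^*|>2\delta_e$ for every $e\in E^*$ not leaving $s$, and $|\In(t)\cap E^*|>2\delta_t$ for every $t$. For $x\in\F$, put $X_e(x)=x$ on $E^*$ and $X_e(x)=0$ elsewhere. These maps satisfy Lemma \ref{lem:global}.

2) Fix a code of rate $R_j>0$ for each $A_j$, with message set $M_j$. Let $Q\geq J$ be a large power of $|\F|$. Encode a message in $\F_Q^\rho$ by a Reed--Solomon code of length $J$ and dimension $\rho$. Send the $j$th symbol with $\lceil\log Q/\log|M_j|\rceil$ copies of the $j$th code, and run all these codes side by side. Each terminal of $A$ recovers at least $\rho$ symbols and therefore the message. The alphabet has size $O(Q^{\sum_j1/R_j})$, so the rate approaches $\rho/\sum_jR_j^{-1}$ as $Q\to\infty$. If the given codes are $\F$-linear, every step can be taken $\F$-linear.
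\end{IEEEproof}

\begin{definition}
The multicast gap and the $\F$-linear multicast gap of a network are
\[
\gamma=\frac{\min_tC(t)}{C(T)},\qquad \gamma_\F=\frac{\min_tC_\F(t)}{C_\F(T)}.
\]
\end{definition}

\begin{corollary}\label{cor:upper}
Both $\gamma$ and $\gamma_\F$ are at most $\min\{\tau,\sqrt m\}$.
\end{corollary}
\begin{IEEEproof}
Let $\kappa=\min_tC(t)$. The two parts of Proposition \ref{prop:basic} give $\gamma\leq\kappa$ and $\gamma\leq\tau$. Since $C(t)\leq|\In(t)|$, we have $\gamma^2\leq\tau\kappa\leq m$. The proof for $\gamma_\F$ is identical.
\end{IEEEproof}

\subsection{Index Codes With Side Information Errors}\label{sec:ic}

Given a network, a set $A\subseteq T$, and an integer $k\geq1$, the index coding instance of \cite{KN} is the following.
\begin{enumerate}
\item The sender holds $(\hat X_S,\hat X_E)\in\F_q^k\times\F_q^m$.
\item For each link $e$, a receiver wants $\hat X_e$. If $e$ leaves $s$, it knows $\hat X_S$ exactly. Otherwise, it knows $\hat X_{\In(e)}$ with at most $\delta_e$ errors.
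\item For each $t\in A$, a receiver wants $\hat X_S$ and knows $\hat X_{\In(t)}$ with at most $\delta_t$ errors.
\end{enumerate}
Let $N^q_{\rm opt}(k,A)$ be the least number of broadcast symbols of $\F_q$ that satisfies all receivers, with nonlinear codes allowed.

We use two results of \cite{KN}. By \cite[Theorem 1]{KN}, suppose that two message vectors have the same codeword and that the side information of a receiver of resistance $\delta$ differs between them in at most $2\delta$ positions. Then they agree on what that receiver wants. By \cite[Observation 1 and Theorem 2]{KN}, $N^q_{\rm opt}(k,A)\geq m$, with equality exactly when there is an NCLE for $A$ with $M=\F_q^k$ and $\Sigma=\F_q$.

\section{Multicast Gaps of Network Codes With Link Errors}\label{sec:main}

Throughout this section, $\delta\geq1$ is fixed. We first turn a family of partitions into a network. We then choose the partitions so as to make the gap large, first for a given number of links and then for a given set of terminals.

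\subsection{Partition Networks}

Let $P$ be a finite set of points, and let $\Pi_t$ be a partition of $P$ for each $t\in T$. Let $\mathcal B$ be a family of nonempty subsets of $P$ that contains all singletons and all blocks of the partitions. Suppose that each $B\in\mathcal B$ with $|B|\geq2$ is written as a disjoint union $B'\cup B''$ of two members of $\mathcal B$. Such a family always exists: order $P$ and take the singletons and the initial segments of the blocks.

\begin{definition}
The partition network is the $\delta$-uniform network with one internal node $v_B$ for each $B\in\mathcal B$ and the following links:
\begin{enumerate}
\item $2\delta+1$ links from $s$ to $v_{\{p\}}$ for each $p\in P$.
\item $2\delta$ links from $v_{B'}$ to $v_B$ and one link from $v_{B''}$ to $v_B$ whenever $|B|\geq2$.
\item $2\delta+1$ links from $v_B$ to $t$ for each $t\in T$ and $B\in\Pi_t$.
\end{enumerate}
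\end{definition}
The number of links is
\begin{equation}\label{eq:size}
m=(2\delta+1)\Big(|\mathcal B|+\sum_t|\Pi_t|\Big).
\end{equation}

Given an NCLE on this network, let $U_p$ be the global map of one fixed link from $s$ to $v_{\{p\}}$. Let $Y_B$ be the tuple of the global maps of all links leaving $v_B$. All our converses start from the following lemma.

\begin{lemma}\label{lem:conv}
In every NCLE for $A$ on a partition network, $Y_B$ is a function of $U_p$ for every $p\in B$, and $(Y_B)_{B\in\Pi_t}$ is injective for every $t\in A$.
\end{lemma}
\begin{IEEEproof}
Each node $v_B$ has exactly $2\delta+1$ incoming links. By Lemma \ref{lem:global}, $Y_B$ is a function of the map on any single one of them. This proves the first assertion for singletons. For $|B|\geq2$, there are links from both $v_{B'}$ and $v_{B''}$ because $\delta\geq1$. So $Y_B$ is a function of $Y_{B'}$ and also a function of $Y_{B''}$, and induction on $|B|$ applies. The second assertion holds because $X_{\In(t)}$ is a function of $(Y_B)_{B\in\Pi_t}$.
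\end{IEEEproof}

Codes in the other direction come from sets that contain a block of each partition.

\begin{lemma}\label{lem:ach}
Suppose that each of $P_1,\ldots,P_k\subseteq P$ contains a block of $\Pi_t$ for every $t\in A$, and that each point lies in at most $b$ of these sets. Then there is a linear NCLE for $A$ of rate $k/b$ over every finite field. In particular, $C(t)=C_\F(t)=|\Pi_t|$, and this rate is attained by a scalar code.
\end{lemma}
\begin{IEEEproof}
For $x\in\F^k$, let $x^B\in\F^b$ list the symbols $x_j$ with $B\subseteq P_j$, padded with zeros. Put $x^{\{p\}}$ on the links from $s$ to $v_{\{p\}}$, and put $x^B$ on all links leaving $v_B$. Every link entering $v_B$ determines $x^B$. After $2\delta$ links entering $t\in A$ are removed, a copy of $x^B$ remains for each $B\in\Pi_t$, and these vectors contain every $x_j$. Thus Lemma \ref{lem:global} applies.

For $A=\{t\}$, take the sets $P_j$ to be the blocks of $\Pi_t$, with $b=1$. Conversely, each $Y_B$ takes at most $q$ values by Lemma \ref{lem:conv}, so $|M|\leq q^{|\Pi_t|}$.
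\end{IEEEproof}

\subsection{Gap for a Given Number of Links}

To approach Corollary \ref{cor:upper}, we need about $\sqrt m$ partitions with about $\sqrt m$ small blocks each. Moreover, every set containing a block of each partition must be large. The parallel classes of lines in a finite affine space have these properties, because such a set is a Kakeya set. Coded symbols need not be supported on sets, so we require a version of the Kakeya theorem for subspaces.

\begin{lemma}\label{lem:kakeya}
Let $\mathcal V$ be a finite-dimensional vector space over a field containing $\F_r$, and let $\mathcal U_p\subseteq\mathcal V$ be a subspace for each $p\in\F_r^n$. For nonzero $\theta\in\F_r^n$, put
\[
\mathcal W_\theta=\sum_{\ell\parallel\theta}\ \bigcap_{p\in\ell}\mathcal U_p,
\]
where $\ell$ ranges over the lines of $\F_r^n$ with direction $\theta$. If $\dim\mathcal W_\theta\geq w$ for all $\theta\neq0$, then
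\[
\sum_p\dim\mathcal U_p\geq w\binom{r+n-1}{n}\geq\frac{w\,r^n}{n!}.
\]
\end{lemma}
\begin{IEEEproof}
Let $k=\dim\mathcal V$. Let $h_d$ be the number of monomials of degree $d$ in $n$ variables, and let $h=\sum_{d=0}^{r-1}h_d=\binom{r+n-1}{n}$. The polynomials in $n$ variables of degree less than $r$ with coefficients in the dual space $\mathcal V^*$ form a space of dimension $kh$. Let $\mathcal N$ be the subspace of those $G$ for which $G(p)$ annihilates $\mathcal U_p$ for every $p$. Counting linear conditions gives
\begin{equation}\label{eq:Nlow}
\dim\mathcal N\geq kh-\sum_p\dim\mathcal U_p.
\end{equation}

For $0\leq d<r$, let $\mathcal N_d$ consist of the homogeneous parts $G_d$ of degree $d$ of those $G\in\mathcal N$ with $\deg G\leq d$. Filtering $\mathcal N$ by degree shows that $\dim\mathcal N=\sum_d\dim\mathcal N_d$.

Take such a $G$, a line $\ell=\{a+z\theta:z\in\F_r\}$, and a vector $y\in\bigcap_{p\in\ell}\mathcal U_p$. The polynomial $\langle G(a+z\theta),y\rangle$ in $z$ has degree less than $r$ and vanishes on $\F_r$, so it is zero. Its coefficient of $z^d$ is $\langle G_d(\theta),y\rangle$. Hence $G_d(\theta)$ annihilates $\mathcal W_\theta$ for every $\theta\neq0$.

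A scalar homogeneous polynomial of degree $d<r$ that vanishes on $\F_r^n\setminus\{0\}$ is zero. This is clear for $d=0$. For $d>0$, it vanishes on all of $\F_r^n$ and has degree less than $r$ in each variable. The evaluations at nonzero vectors therefore span the dual of the space of these polynomials. Choose nonzero vectors $\theta_1,\ldots,\theta_{h_d}$ whose evaluations form a basis.

The map $G_d\mapsto(G_d(\theta_i))_{i\in Z[h_d]}$ is then injective on $\mathcal N_d$. Its $i$th component lies in the annihilator of $\mathcal W_{\theta_i}$, which has dimension at most $k-w$. Thus $\dim\mathcal N_d\leq(k-w)h_d$ and $\dim\mathcal N\leq(k-w)h$. Comparison with (\ref{eq:Nlow}) completes the proof.
\end{IEEEproof}

For $\dim\mathcal V=1$, Lemma \ref{lem:kakeya} is the bound of \cite{Dvir}, in the sharpened form credited there to Alon and Tao. The spaces $\mathcal W_\theta$ need not coincide, which also lets us treat nonlinear codes over a bounded alphabet.

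\begin{theorem}\label{thm:kakeya}
For every $n\geq2$ and every prime power $r$, there is a $\delta$-uniform network with at most $2(2\delta+1)r^{2n-1}$ links such that:
\begin{enumerate}
\item Each terminal has unicast capacity $r^{n-1}$, attained by a scalar linear code over every finite field.
\item $C_\F(T)\leq n!$ for every finite field $\F$ whose characteristic divides $r$.
\item Every NCLE for $T$ over an alphabet of size $q$, linear or not, has rate at most $q\cdot n!$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $P=\F_r^n$. Take one terminal for each direction, and let its partition consist of the $r^{n-1}$ lines with that direction. Then $\tau=1+r+\cdots+r^{n-1}\leq2r^{n-1}-1$. With singletons and initial segments, $|\mathcal B|\leq r^n+\tau r^{n-1}(r-1)$. Equation (\ref{eq:size}) gives $m\leq(2\delta+1)(\tau+1)r^n$, which is within the stated bound. Part 1) is Lemma \ref{lem:ach}.

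For 2), consider an $\F$-linear NCLE for $T$ with $M=\F^k$ and $\Sigma=\F^b$. Let $\mathcal U_p$ be the row space of $U_p$, with scalars extended to a field containing both $\F$ and $\F_r$. Then $\dim\mathcal U_p\leq b$. By Lemma \ref{lem:conv}, the row space of $Y_\ell$ lies in $\mathcal U_p$ for all $p\in\ell$, and the row spaces belonging to one direction span a space of dimension $k$. Lemma \ref{lem:kakeya} gives $br^n\geq kr^n/n!$, that is, $k/b\leq n!$.

For 3), consider any NCLE for $T$ of rate $R>0$. Let $\mathcal V$ be the space of all maps $M\to\F_r$, and let $\mathcal U_p$ consist of those that are functions of $U_p$. Then $\dim\mathcal U_p\leq q$.

Fix $\theta$, and choose a minimal set of lines $\ell_1,\ldots,\ell_j$ with direction $\theta$ for which $(Y_{\ell_1},\ldots,Y_{\ell_j})$ is injective. Each $Y_{\ell_i}$ takes at most $q$ values, so $j\geq R$. By minimality, the indicator of some value of $Y_{\ell_i}$ is not a function of $(Y_{\ell_1},\ldots,Y_{\ell_{i-1}})$. These $j$ indicators are therefore linearly independent. They lie in $\mathcal W_\theta$ by Lemma \ref{lem:conv}. Hence $\dim\mathcal W_\theta\geq R$, and Lemma \ref{lem:kakeya} gives $qr^n\geq Rr^n/n!$.
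\end{IEEEproof}

For nonlinear codes over unrestricted alphabets, we replace dimension by entropy and lines by subcubes. From now on, the message $X$ is uniform on $M$, maps on $M$ are viewed as random variables, and entropies are taken to base $q$.

For a family of maps $(U_p)_{p\in B}$, call $x$ and $x'$ adjacent if $U_p(x)=U_p(x')$ for some $p\in B$. The \emph{common part} $\bigwedge_{p\in B}U_p$ sends each message to its connected component \cite{GK}. It is a function of each $U_p$, and every map that is a function of each $U_p$ is a function of it. Since $H(U\wedge U')\leq I(U;U')$, we have
\begin{equation}\label{eq:submod}
H(U,U')+H(U\wedge U')\leq H(U)+H(U').
\end{equation}

For $I\subseteq Z[n]$, an \emph{$I$-subcube} of $\{0,1\}^n$ is a set obtained by fixing the coordinates outside $I$.

\begin{lemma}\label{lem:sauer}
Let $U=(U_p)_{p\in\{0,1\}^n}$ be maps on $M$. Let $W_I(U)$ be the tuple of the common parts $\bigwedge_{p\in B}U_p$ over all $I$-subcubes $B$. Then
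\[
\sum_{I\subseteq Z[n]}H(W_I(U))\leq\sum_{p\in\{0,1\}^n}H(U_p).
\]
\end{lemma}
\begin{IEEEproof}
We use induction on $n$. For $n=0$, the two sides are equal. For $n\geq1$ and $p\in\{0,1\}^{n-1}$, put $U^\vee_p=(U_{p0},U_{p1})$ and $U^\wedge_p=U_{p0}\wedge U_{p1}$.

Let $I\subseteq Z[n-1]$, and let $B$ be an $I$-subcube of $\{0,1\}^{n-1}$. The common parts of $U$ over $B\times\{0\}$ and over $B\times\{1\}$ are functions of $U^\vee_p$ for every $p\in B$. Hence $W_I(U)$ is a function of $W_I(U^\vee)$. The common part of $U$ over $B\times\{0,1\}$ is a function of $U^\wedge_p$ for every $p\in B$. Hence $W_{I\cup\{n\}}(U)$ is a function of $W_I(U^\wedge)$.

By induction, the left side is at most $\sum_p\big(H(U^\vee_p)+H(U^\wedge_p)\big)$. Now apply (\ref{eq:submod}) to each term.
\end{IEEEproof}

If $U_p=X$ on a subset of the cube and $U_p$ is constant elsewhere, Lemma \ref{lem:sauer} becomes the reverse Sauer inequality \cite{BR}. The general form determines a multicast capacity exactly.

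\begin{theorem}\label{thm:cube}
For all $0\leq d\leq n$, there is a $\delta$-uniform network with at most $2(2\delta+1)3^n$ links in which $C(t)=C_\F(t)=2^{n-d}$ for every terminal and
\[
C(T)=C_\F(T)=\frac{2^n}{\sum_{j=0}^d\binom nj}
\]
for every finite field $\F$.
\end{theorem}
\begin{IEEEproof}
Let $P=\{0,1\}^n$, and let $\mathcal B$ consist of all $3^n$ subcubes. Take one terminal for each $I\subseteq Z[n]$ with $|I|=d$, and let its blocks be the $I$-subcubes. Different terminals have different blocks, so (\ref{eq:size}) gives the bound on $m$. The unicast capacities follow from Lemma \ref{lem:ach}.

Put $b=\sum_{j\leq d}\binom nj$. Each of the $2^n$ Hamming balls of radius $d$ contains the $I$-subcube through its center whenever $|I|=d$. Each point lies in $b$ balls. Lemma \ref{lem:ach} gives the rate $2^n/b$.

Conversely, take an NCLE for $T$ of rate $R$. By Lemma \ref{lem:conv}, $Y_B$ is a function of $\bigwedge_{p\in B}U_p$, and so $W_I(U)$ is injective whenever $|I|=d$. If $I'\subseteq I$, every $I$-subcube contains an $I'$-subcube, so $W_I(U)$ is a function of $W_{I'}(U)$. Therefore $H(W_{I'}(U))=R$ for all $b$ sets $I'$ of size at most $d$. Since $H(U_p)\leq1$, Lemma \ref{lem:sauer} gives $bR\leq2^n$.
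\end{IEEEproof}

The two constructions yield the main result.

\begin{theorem}\label{thm:main}
Fix $\delta\geq1$ and a finite field $\F$. Let $\Gamma_\F(m)$ and $\Gamma(m)$ be the largest values of $\gamma_\F$ and $\gamma$ among $\delta$-uniform networks with at most $m$ links. As $m\to\infty$,
\[
m^{1/2-o(1)}\leq\Gamma_\F(m)\leq\sqrt m,\qquad
\Omega\Big(\frac{m^{1-\log_32}}{\log m}\Big)\leq\Gamma(m)\leq\sqrt m,
\]
where $1-\log_32>0.369$.
\end{theorem}
\begin{IEEEproof}
The upper bounds are Corollary \ref{cor:upper}.

Fix $n\geq2$, and let $r$ be the largest power of the characteristic of $\F$ with $2(2\delta+1)r^{2n-1}\leq m$. For large $m$, Theorem \ref{thm:kakeya} gives
\[
\Gamma_\F(m)\geq r^{n-1}/n!\geq c\,m^{(n-1)/(2n-1)},
\]
where $c>0$ depends only on $n$, $\delta$, and $\F$. Since $n$ is arbitrary, the first lower bound follows.

For the second, let $n$ be the largest integer with $2(2\delta+1)3^n\leq m$. The network of Theorem \ref{thm:cube} has $\gamma\geq\binom nd2^{-d}$. These $n+1$ numbers sum to $(3/2)^n$, so some $d$ gives $\gamma\geq(3/2)^n/(n+1)$.
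\end{IEEEproof}

\subsection{Gap for a Given Set of Terminals}

We now allow any number of links. For linear codes, a tensor product improves on the combination of repetition and time sharing.

\begin{lemma}\label{lem:tensor}
In every network and for all nonempty $A_1,A_2\subseteq T$,
\[
1-\frac1{C_\F(A_1\cup A_2)}\geq\Big(1-\frac1{C_\F(A_1)}\Big)\Big(1-\frac1{C_\F(A_2)}\Big).
\]
\end{lemma}
\begin{IEEEproof}
By Lemma \ref{lem:global}, a linear NCLE with parameters $(k,b)$ amounts to a choice of subspaces $L_e$ of dimension at most $b$ in a $k$-dimensional space $\mathcal V$, such that
\begin{equation}\label{eq:lin}
L_e\subseteq\sum_{e'\in\In(e)\setminus D}L_{e'},\qquad
\mathcal V=\sum_{e'\in\In(t)\setminus D}L_{e'}
\end{equation}
for the links, terminals, and sets $D$ in that lemma.

For $i=1,2$, take such a code $(L^i_e\subseteq\mathcal V_i)$ for $A_i$ with parameters $(k_i,b_i)$. By Proposition \ref{prop:basic}, it suffices to consider $k_i\geq b_i$. In $\mathcal V=\mathcal V_1\otimes\mathcal V_2$, put
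\[
L_e=L^1_e\otimes\mathcal V_2+\mathcal V_1\otimes L^2_e.
\]
The inclusion in (\ref{eq:lin}) holds for each of the two summands. The equality holds for $t\in A_1$ by the first summand and for $t\in A_2$ by the second.

Finally, $\mathcal V/L_e\cong(\mathcal V_1/L^1_e)\otimes(\mathcal V_2/L^2_e)$. Hence we have a code for $A_1\cup A_2$ with $k=k_1k_2$ and $b=k_1k_2-(k_1-b_1)(k_2-b_2)$. It satisfies $1-b/k=(1-b_1/k_1)(1-b_2/k_2)$, and taking suprema proves the lemma.
\end{IEEEproof}

The next theorem shows that this guarantee is optimal.

\begin{theorem}\label{thm:product}
Let $K_t$, $t\in T$, be positive integers, and put
\[
\Phi(A)=\Big(1-\prod_{t\in A}\big(1-1/K_t\big)\Big)^{-1}.
\]
\begin{enumerate}
\item Every network with $C_\F(t)\geq K_t$ for all $t$ has $C_\F(T)\geq\Phi(T)$.
\item There is a $\delta$-uniform network with $C(A)=C_\F(A)=\Phi(A)$ for every nonempty $A\subseteq T$ and every $\F$. In particular, $C(t)=K_t$.
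\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part 1) follows from Lemma \ref{lem:tensor} by induction.

For 2), take the partition network with $P=\prod_tZ[K_t]$ in which $\Pi_t$ consists of the blocks $B_{t,i}=\{p:p_t=i\}$. For $a\in P$, let $P_a=\bigcup_{t\in A}B_{t,a_t}$. Each point lies in exactly $|P|/\Phi(A)$ of these $|P|$ sets, so Lemma \ref{lem:ach} gives the rate $\Phi(A)$.

Conversely, take an NCLE for $A$ of rate $R$, and write $Y_{t,i}$ for $Y_{B_{t,i}}$. Let $W$ be any function of $X$, and let $t\in A$. Since $(Y_{t,i})_i$ is injective, $\sum_iH(Y_{t,i}\mid W)\geq H(X\mid W)$. Also, $H(X\mid W,Y_{t,i})=H(X\mid W)-H(Y_{t,i}\mid W)$. Therefore
\[
\frac1{K_t}\sum_{i=1}^{K_t}H(X\mid W,Y_{t,i})\leq\Big(1-\frac1{K_t}\Big)H(X\mid W).
\]
Choosing the coordinates $p_t$ for $t\in A$ one after another, we find a point $p$ with
\[
H\big(X\mid(Y_{t,p_t})_{t\in A}\big)\leq R\prod_{t\in A}(1-1/K_t).
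\]
Every $Y_{t,p_t}$ is a function of $U_p$, so the left side is at least $H(X\mid U_p)\geq R-1$. Thus $R\leq\Phi(A)$.
\end{IEEEproof}

We call the network in part 2) the product network.

\begin{example}
Let $\delta=1$ and $K_1=K_2=2$. The points form a $2\times2$ array, one terminal listens to the rows, and the other listens to the columns. There are 36 links. Either terminal alone receives two symbols, but together they have capacity $4/3$.

An optimal code indexes four message symbols by the points and uses three symbols per link. Each point receives all symbols except the one at the opposite corner. Each row or column node takes a majority vote on the two symbols that its points share, and forwards them.
\end{example}

\begin{remark}
For general codes with $C(t)\geq K_t$, Proposition \ref{prop:basic} gives $1/C(T)\leq\min\{1,\sigma\}$, where $\sigma=\sum_t1/K_t$. Since $1/\Phi(T)\geq1-e^{-\sigma}\geq(1-1/e)\min\{1,\sigma\}$, part 1) holds for general codes up to a factor $e/(e-1)$.
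\end{remark}

One might try to repair a condition on single terminals by testing pairs or other small groups. We show that, up to scaling and limits, time sharing is the only relation among the capacities of different groups.

Call a positive function $f$ on the nonempty subsets of $T$ \emph{fractionally subadditive} if $\rho f(A)\leq\sum_jf(A_j)$ whenever each element of $A$ lies in at least $\rho$ of the sets $A_j$.

\begin{theorem}\label{thm:xos}
A positive function $f$ is fractionally subadditive if and only if, for every $\epsilon>0$, there are a $\delta$-uniform network with terminal set $T$ and a number $\lambda>0$ such that $|\lambda/C(A)-f(A)|\leq\epsilon$ for all nonempty $A\subseteq T$.
\end{theorem}
\begin{IEEEproof}
Sufficiency: The inequalities (\ref{eq:ts}) are preserved by scaling and by limits.

Necessity: We first write $f$ as a maximum of additive functions, following \cite{Feige}. Fix $A$ and maximize $\sum_{t\in A}a_t$ subject to $a\geq0$ and $\sum_{t\in B}a_t\leq f(B)$ for all nonempty $B$. The dual program minimizes $\sum_Bw_Bf(B)$ over the fractional covers of $A$. It has a rational optimal solution, so its value is $f(A)$. Hence there are nonnegative numbers $a_{j,t}$, $j\in Z[J]$, such that
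\[
f(A)=\max_j\sum_{t\in A}a_{j,t}\quad\text{for all nonempty }A.
\]

Let $\lambda$ be a large integer. Put $K_{j,t}=\lceil\lambda/a_{j,t}\rceil$ if $a_{j,t}>0$, and $K_{j,t}=\lambda^2$ otherwise. Let $\Phi_j$ be the capacity function of the product network with parameters $(K_{j,t})_t$. Then $\lambda/\Phi_j(A)\to\sum_{t\in A}a_{j,t}$ as $\lambda\to\infty$. It remains to construct a network with $C(A)=\min_j\Phi_j(A)$.

Identify the sources of the $J$ product networks, and turn terminal $t$ of the $j$th network into an internal node $w_{j,t}$. Let $K=\max_{j,t}K_{j,t}$. For each $t\in T$ and $i\in Z[K]$, add a chain of nodes $z_{t,i,1},\ldots,z_{t,i,J}$ with the following links:
\begin{enumerate}
\item $2\delta+1$ links from $w_{1,t}$ to $z_{t,i,1}$.
\item For $j\geq2$, $2\delta$ links from $z_{t,i,j-1}$ to $z_{t,i,j}$ and one link from $w_{j,t}$ to $z_{t,i,j}$.
\item $2\delta+1$ links from $z_{t,i,J}$ to the new terminal $t$.
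\end{enumerate}
All resistances equal $\delta$.

Consider an NCLE for $A$, a terminal $t\in A$, and any $j$. As in Lemma \ref{lem:conv}, $X_{\In(t)}$ is a function of the maps leaving $w_{j,t}$, so these maps are jointly injective. By Lemma \ref{lem:global}, the maps entering $w_{j,t}$ remain jointly injective after any $2\delta$ of them are removed. The code thus restricts to an NCLE for $A$ on the $j$th product network, and its rate is at most $\Phi_j(A)$.

Conversely, take multiples of the linear codes of Theorem \ref{thm:product} and shrink their message spaces. This gives codes for $A$ on all $J$ product networks with common parameters $(k,b)$, where $k/b=\min_j\Phi_j(A)\leq K$. Cut the message into $K$ pieces of at most $b$ symbols. For $t\in A$, each $w_{j,t}$ decodes the message, and all links entering or leaving a node $z_{t,i,j}$ carry the $i$th piece. The chains of the other terminals carry zeros. These maps satisfy Lemma \ref{lem:global}.
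\end{IEEEproof}

\begin{corollary}\label{cor:groups}
For integers $1\leq g\leq\tau$, the supremum of $\min_{|A|=g}C(A)/C(T)$ over $\delta$-uniform networks with $\tau$ terminals is $\tau/g$.
\end{corollary}
\begin{IEEEproof}
For the upper bound, apply (\ref{eq:ts}) to all sets of size $g$, with $\rho=\binom{\tau-1}{g-1}$. For the lower bound, apply Theorem \ref{thm:xos} to the fractionally subadditive function $f(A)=\max\{1,|A|/g\}$.
\end{IEEEproof}

\section{Relationship With Link Deletion and Index Codes}\label{sec:rel}

We return to the results of \cite{KN}, still with $\delta\geq1$. First, partition networks pass the link deletion test at the full unicast rate.

\begin{proposition}\label{prop:del}
In a partition network, delete any set of at most $2\delta$ incoming links at each node other than $s$. The remaining network has a conventional scalar linear multicast code of rate $\min_t|\Pi_t|$ over every sufficiently large field.
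\end{proposition}
\begin{IEEEproof}
Fix $t$. For each $B\in\Pi_t$, some link from $v_B$ to $t$ remains. Every internal node keeps an incoming link, so we can walk backward from $v_B$ to $s$. The internal nodes on this walk are indexed by subsets of $B$. The blocks are disjoint, so we obtain $|\Pi_t|$ link-disjoint paths from $s$ to $t$. By \cite{LYC}, the existence of $k$ link-disjoint paths to each terminal gives a scalar linear multicast code of rate $k$ over every sufficiently large field.
\end{IEEEproof}

In these networks, the condition of \cite[Theorem 4]{KN} is therefore exact for each terminal taken alone. Yet it overestimates the multicast capacity by the factors in Theorem \ref{thm:main}. Every other necessary condition on single terminals does so as well, because the unicast codes exist. By Corollary \ref{cor:groups}, conditions on groups of bounded size also lose an unbounded factor.

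Next, we transfer the bounds to index codes. The proof fixes one broadcast codeword, as in \cite{EEL} and \cite{KN}.

\begin{lemma}\label{lem:index}
For every network, every $k\geq1$, and every field $\F_q$,
\[
m+k-C(A)\leq N^q_{\rm opt}(k,A)\leq m+k-1.
\]
\end{lemma}
\begin{IEEEproof}
For the upper bound, convert the rate-one code of Proposition \ref{prop:basic} into an ICSIE of length $m$ for the first source symbol. Send the other $k-1$ source symbols uncoded.

For the lower bound, take an ICSIE of length $N$. Some codeword is assigned to a set $M$ of at least $q^{m+k-N}$ message vectors. Define $X_e$ on $M$ to be the coordinate $\hat X_e$. By the property recalled in Section \ref{sec:ic}, these maps satisfy condition 1) of Lemma \ref{lem:global}.

Two members of $M$ with the same $\hat X_S$ agree on the links leaving $s$. They then agree on all links by induction along the acyclic network, so they are equal. If two members agree on $\In(t)\setminus D$, where $t\in A$ and $|D|\leq2\delta_t$, they have the same $\hat X_S$ and are again equal. Thus condition 2) holds, and $C(A)\geq\log_q|M|\geq m+k-N$.
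\end{IEEEproof}

\begin{theorem}
For every $k\geq2$, the product network with $k$ terminals and all $K_t=k$ has the following properties.
\begin{enumerate}
\item It satisfies the link deletion condition for $k$ symbols over every sufficiently large field, but it has no NCLE of rate two for $T$ over any alphabet.
\item Over every field $\F_q$, we have $N^q_{\rm opt}(k,\{t\})=m$ for each terminal, whereas $N^q_{\rm opt}(k,T)=m+k-1$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By Theorem \ref{thm:product}, $C(T)=(1-(1-1/k)^k)^{-1}<e/(e-1)<2$. Together with Proposition \ref{prop:del}, this proves 1). The scalar codes of Lemma \ref{lem:ach} give $N^q_{\rm opt}(k,\{t\})=m$. Lemma \ref{lem:index} gives $m+k-2<N^q_{\rm opt}(k,T)\leq m+k-1$, and the length is an integer.
\end{IEEEproof}

Thus any one terminal receiver can be served with the smallest possible codelength, while all of them together force the largest codelength allowed by Lemma \ref{lem:index}.

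\section{Conclusions}\label{sec:concl}

When every node must correct its own incoming errors, the terminals of a multicast compete even though they want the same message. For linear codes over a fixed finite field, the worst loss with $m$ links is $m^{1/2-o(1)}$. For given integer unicast capacities, the tensor product of unicast codes attains the best linear guarantee. These results limit every improvement of the link deletion condition of \cite{KN} that treats the terminals separately.

Two questions remain for nonlinear codes over unrestricted alphabets. The exponent of the gap is only located between $1-\log_32$ and $1/2$. Also, we do not know whether the guarantee in part 1) of Theorem \ref{thm:product} holds for these codes without the factor $e/(e-1)$.

\end{document}
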